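\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\renewcommand{\theta}{\vartheta}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\fa}{\mathfrak a}
\newcommand{\bk}{\mathbf k}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title[Normality of FDE Z-scores]{A Necessary and Sufficient Condition for Normality of Free Deterministic Equivalent Z-scores of Compound Wishart Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
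\keywords{Compound Wishart matrices, free deterministic equivalents, traces of high powers, total variation distance, 2D ARMA model}

\begin{abstract}
We determine when the free deterministic equivalent Z-score of a real compound Wishart matrix is asymptotically normal. The dimension, the parameter matrix and the order $\ell$ may depend on the sample size $n$ in any way. Normality holds if and only if the deterministic equivalent of the standard deviation is negligible against that of the mean. The total variation error is at most $C\ell/\sqrt n$ with an absolute constant $C$, and no better bound holds for all parameter matrices. For two dimensional ARMA models the error is $O(\ell^{3/2}/n)$, and normality holds exactly when $\ell=o(n^{2/3})$.

This improves a theorem of Hayase, which gives weak convergence for a fixed order under a growth condition on the spectral norm.
\end{abstract}

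\maketitle

\section{Introduction}

Traces of powers of a sample covariance matrix are among the simplest statistics for testing a high dimensional model. Low powers measure the bulk of the spectrum and high powers measure its top. A Z-test based on such a trace requires it to be nearly normal, with a mean and a variance that can be computed from the model. This paper finds the exact range in which the standard approximation is valid for Gaussian samples.

\subsection{Compound Wishart matrices}

\begin{defn}
Let $n,d\ge1$, let $D\in M_d(\R)$ be positive semidefinite and nonzero, and put $\theta=(d/n,D)$. The \emph{compound Wishart matrix} with parameter $\theta$ is $W_\theta=Z^TDZ$, where $Z$ is a $d\times n$ matrix of independent centered normal variables of variance $1/n$.
\end{defn}

Unlike \cite{Hay}, we assume neither that $d\ge n$ nor that $D$ is invertible.

\subsection{Free deterministic equivalents}

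Hasegawa, Sakuma and Yoshida \cite{HSY} tested moving average models by means of the limiting fluctuations of $\Tr(W_\theta^\ell)$. To dispense with a limiting spectrum of $D$, Hayase \cite{Hay} used the free deterministic equivalents (FDE) of Speicher and Vargas \cite{SV}.

\begin{defn}\label{def_fde}
For an integer $\fa\ge1$ let $\theta^{\fa}=(d/n,D\otimes I_{\fa})$, so that $W_{\theta^\fa}$ has size $\fa n$. Define $\alpha_\ell$, $\beta_\ell$ and $\Var^\Box_\ell(\theta)$ by the expansions
\[
\E[\Tr(W_{\theta^\fa}^\ell)]=\fa n\alpha_\ell+\beta_\ell+o(1),\qquad
\mathbb V[\Tr(W_{\theta^\fa}^\ell)]=\Var_\ell^\Box(\theta)+o(1)
\]
as $\fa\to\infty$. Put $\mu^\Box_\ell(\theta)=n\alpha_\ell+\beta_\ell$. The \emph{FDE Z-score} of order $\ell$ is
\[
\cZ^\Box_\ell(\theta)=\frac{\Tr(W_\theta^\ell)-\mu_\ell^\Box(\theta)}{\sqrt{\Var_\ell^\Box(\theta)}}.
\]
\end{defn}

This is $\cZ_\ell^\Box(\theta\mid\theta)$ in \cite{Hay}. Read literally, Definition~1.2 there keeps only $n\alpha_\ell$, but Lemma~3.1 and the proofs there use $n\alpha_\ell+\beta_\ell$, as we do. The correction is needed: for $D=I_n$ one has $\beta_2=1$ and $\Var_2^\Box=36$.

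The main theorem of \cite{Hay} states that $\cZ_\ell^\Box(\theta_n)$ converges weakly to $\mathrm{Normal}(0,1)$ if $\ell$ is fixed, $d_n\ge n$, $D_n$ is positive definite, and
\begin{equation}\label{hayase}
\|D_n\|/\sqrt{\tr(D_n^2)}=o(n^{1/(3\ell)}),
\end{equation}
where $\tr$ is the normalized trace.

\subsection{Fluctuation of random matrices}

For a fixed test function, bounded $\|D\|$ and $d$ comparable to $n$, the central limit theorem is due to Bai and Silverstein \cite{BS}; see also Najim and Yao \cite{NY}. Diverging eigenvalues of $D$ were treated by Yin \cite{Yin1} and by Liu, Hu, Bai and Song \cite{LHBS}. Yin \cite{Yin2} allows any ratio $d/n$, provided that the spectral distribution of $D/\|D\|$ has a nontrivial limit. Chatterjee \cite{Cha} gave total variation bounds for Wishart matrices. Cui, Hu, Bai and Hu \cite{CHBH} obtained the Kolmogorov rate $n^{-1/2+\epsilon}$ in the setting of \cite{BS}.

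For growing orders, Sinai and Soshnikov \cite{SS} proved normality for Wigner matrices when $\ell=o(n^{2/3})$. Soshnikov \cite{Sos} and P\'ech\'e \cite{Pec} studied high powers in the case $D=I$. Li, Schnelli and Xu \cite{LSX} proved the closely related mesoscopic central limit theorem for general $D$ at a regular spectral edge.

These works allow non-Gaussian entries, which we do not consider. Each of them restricts the spectrum of $D$, and none gives a necessary and sufficient condition for general $D$ and $\ell$.

\subsection{Our results}

Let $\nu$ be the compound free Poisson law with free cumulants $\Tr(D^k)/n$, $k\ge1$. Let $E$ be the largest point of its support.

\begin{defn}
The \emph{effective number of eigenvalues} at order $\ell$ is
\[
\cN_\ell(\theta)=n\int\frac{\nu(dy)}{\bigl(1+\ell(1-y/E)\bigr)^2}.
\]
\end{defn}

Clearly $n/(\ell+1)^2\le \cN_\ell(\theta)\le n$. We write $\dtv(X)$ for the total variation distance between the law of $X$ and $\mathrm{Normal}(0,1)$.

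\begin{thm}\label{thm_rate}
There is an absolute constant $C$ such that, for all $n$, $d$, $D$ and $\ell$,
\[
\dtv\bigl(\cZ_\ell^\Box(\theta)\bigr)\le C\min\Biggl\{\frac{E^\ell}{\cN_\ell(\theta)\sqrt{\Var_\ell^\Box(\theta)}},\ \frac1{\sqrt{\cN_\ell(\theta)}}\Biggr\}\le\frac{2C\ell}{\sqrt n}.
\]
\end{thm}

\begin{thm}\label{thm_iff}
Let $\theta_n=(d_n/n,D_n)$ and $\ell_n\ge1$ be arbitrary sequences. As $n\to\infty$, the following are equivalent.
\begin{enumerate}
\item $\cZ^\Box_{\ell_n}(\theta_n)$ converges to $\mathrm{Normal}(0,1)$ in total variation.
\item $\cZ^\Box_{\ell_n}(\theta_n)$ converges to $\mathrm{Normal}(0,1)$ weakly.
\item $\Var_{\ell_n}^\Box(\theta_n)/\mu_{\ell_n}^\Box(\theta_n)^2\to0$.
\item $\cN_{\ell_n}(\theta_n)\to\infty$.
\end{enumerate}
\end{thm}

In particular, condition \eqref{hayase} can be deleted. Condition (3) is forced by $\Tr(W_\theta^\ell)\ge0$, so positivity is the only obstruction to normality. We also show that the supremum of the error over $D$ has exact order $\min\{1,\ell/\sqrt n\}$. Hence normality holds for every sequence of parameters if and only if $\ell_n=o(\sqrt n)$.

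The proof reverses the amplification in Definition~\ref{def_fde}. The cumulants of $\Tr(W_{\theta^\fa}^\ell)-\fa n\alpha_\ell$ are polynomials in $\hbar=1/(\fa n)$ with nonnegative coefficients. We bound them at a point $\hbar$ of order $\cN_\ell/n$. There may be no random matrix at this point, but the Schwinger--Dyson equations still hold there. Returning to $\hbar=1/n$ gains a factor $1/\cN_\ell$ for each power of $\hbar$. Polynomial dependence on the inverse dimension is exploited, in a different way, in \cite{CGTV}.

\subsection*{Organization}
Section~2 collects facts on cumulants and on the law $\nu$. The two theorems are proved in Section~3. Section~4 treats 2D ARMA models. Section~5 shows that the uniform rate is optimal, and Section~6 concludes.

\section{Preliminary}

\subsection{Basic notations}
We write $A\lesssim B$ if $A\le CB$ with an absolute constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$. We put $0^0=1$. For a measure $\rho$, let $m_k(\rho)=\int y^k\rho(dy)$.

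Let $t_1\ge t_2\ge\cdots$ be the positive eigenvalues of $D$, with multiplicity. For numbers $x_i$ indexed like these, put
\[
\av{x_i}=\frac1n\sum_i x_i,\qquad\text{and let}\quad c_k=\av{t_i^k}.
\]
By orthogonal invariance we may take $D$ diagonal. Both theorems are invariant under scaling of $D$, so \emph{we assume $E=1$ in Sections 2 and 3}.

\subsection{Cumulants}
Let $\kappa_r[T]$ be the $r$-th classical cumulant of $T$. The next lemma is the argument of Nourdin and Peccati \cite{NP} for the fourth moment theorem of Nualart and Peccati \cite{NuP}, with positivity in place of a fixed Wiener chaos. Nonnegative kernels are used in a similar way on the Poisson space in \cite{LP}.

\begin{lem}\label{lem_stein}
Let $T$ be a nonconstant polynomial with nonnegative coefficients in independent standard normal variables. For all $\mu\in\R$ and $\sigma>0$,
\[
\dtv\Bigl(\frac{T-\mu}\sigma\Bigr)\le\frac{|\kappa_1[T]-\mu|}\sigma+\frac{2|\kappa_2[T]-\sigma^2|+2\sqrt{\kappa_4[T]}}{\sigma^2}.
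\]
\end{lem}

\begin{proof}
Expand $F=T-\E T=\sum_{a\ne0}f_aH_a$ in multivariate Hermite polynomials. Every monomial has nonnegative Hermite coefficients, so $f_a\ge0$. Put
\[
\Gamma=\sum_{a,b\neq0}f_af_b\,|b|^{-1}\,\nabla H_a\cdot\nabla H_b .
\]
Gaussian integration by parts gives $\E[F\varphi(F)]=\E[\Gamma\varphi'(F)]$. Stein's method then gives $\dtv(F/\sigma)\le2\E|1-\Gamma/\sigma^2|$; see \cite[Theorem~3.1]{NP}. Taking $\varphi(x)=x$ and $\varphi(x)=x^3$, we get $\E\Gamma=\kappa_2[T]$ and $\mathrm{Cov}(\Gamma,F^2)=\kappa_4[T]/3$.

In multi-index notation, $H_aH_b=\sum_{r\le a\wedge b}r!\binom ar\binom brH_{a+b-2r}$. The expansion of $\nabla H_a\cdot\nabla H_b$ is the same sum with the extra factor $|r|\le|b|$. So each Hermite coefficient of $\Gamma$ lies between $0$ and the corresponding coefficient of $F^2$. Hence $\mathbb V[\Gamma]\le\mathrm{Cov}(\Gamma,F^2)\le\kappa_4[T]$. Finally, a shift by $x$ moves $\mathrm{Normal}(0,1)$ by at most $|x|$ in total variation.
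\end{proof}

\subsection{Real compound Wishart random matrices}
A \emph{premap} on $\pm I$, for a finite set $I$ of positive integers, is a permutation $\pi$ such that $\pi(k)=-\pi^{-1}(-k)$ and no cycle contains both $k$ and $-k$. The map $k\mapsto-\pi(k)$ is then a pairing, so there are at most $(2|I|-1)!!$ premaps. The cycles of $\pi$ come in mirror pairs. Let $c_\pi$ be the product, over these pairs, of $c_k$, where $k$ is the length of either cycle. We use Redelmeier's genus expansion \cite{Red}, in the form of \cite[Lemmas~2.9 and~2.10]{Hay}.

\begin{lem}\label{lem_genus}
For all $r,\ell,\fa\ge1$,
\[
\kappa_r[\Tr(W_{\theta^\fa}^\ell)]=\sum_\pi(\fa n)^{\chi(\pi)-r}c_\pi .
\]
The sum runs over the premaps on $\pm\{1,\dots,r\ell\}$ that connect the $r$ blocks $\pm\{(j-1)\ell+1,\dots,j\ell\}$. The Euler characteristic $\chi(\pi)$ is an integer at most $2$, independent of $\theta$ and $\fa$. For $r=1$, the identity has $\chi=2$.
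\end{lem}

\subsection{The compound free Poisson law}
Put
\[
g(z)=\int\frac{\nu(dy)}{z-y},\qquad\omega=\frac1g,\qquad
\Psi(w)=w+c_1+\Bigl\langle\frac{t_i^2}{w-t_i}\Bigr\rangle .
\]
The function $\Psi$ is strictly convex on $(t_1,\infty)$. Let $\omega_*$ be its minimum point there. We use the following facts from \cite{MP} and \cite{SC}. The law $\nu$ is supported in $[0,E]$, and $\Psi(\omega(z))=z$ off $[0,E]$. Moreover $E=\Psi(\omega_*)$, and $\omega$ maps $(E,\infty)$ increasingly onto $(\omega_*,\infty)$.

The equation $\Psi'(\omega_*)=0$ reads $\av{t_i^2/(\omega_*-t_i)^2}=1$. Together with $\Psi(\omega_*)=1$ and the Cauchy--Schwarz inequality, it gives
\begin{equation}\label{basic}
\sqrt{c_2}\le\omega_*\le t_1+\sqrt{c_2}\le2\sqrt{nc_2},\qquad \omega_*\le1-c_1\le2\omega_* .
\end{equation}

The function $1/(\omega-t_i)$ is analytic off $[0,1]$ and real on $\R\setminus[0,1]$. It maps the upper half plane to the lower one, and it equals $z^{-1}+(c_1+t_i)z^{-2}+\cdots$ near infinity. It is therefore the Cauchy transform of a probability measure $\nu_i$ on $[0,1]$ with mean $c_1+t_i$. Define
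\[
p_i=\frac{t_i}{\omega-t_i},\qquad q_i=1+p_i=\frac1{1-t_ig},\qquad J=\omega',\qquad\rho=\av{t_i^2\nu_i}.
\]
The measure $\rho$ has mass $c_2\le1$. From $\Psi(\omega)=z$ we get
\begin{gather}
zg=1+\av{p_i},\qquad\omega(z)=z-c_1-\int\frac{\rho(dy)}{z-y},\label{omega}\\
J(z)=\frac1{1-\av{p_i(z)^2}}=1+\int\frac{\rho(dy)}{(z-y)^2}.\label{J}
\end{gather}
Taking imaginary parts in $\Psi(\omega)=z$, we also get
\begin{equation}\label{contraction}
\av{|p_i(z)|^2}<1\qquad(z\notin\R).
\end{equation}

Let $p_{i,k}$, $q_{i,k}$ and $J_k$ be the coefficients of $z^{-k}$ in $p_i$, $q_i$ and $J$. Then $p_{i,0}=J_1=0$ and $q_{i,0}=J_0=1$. For $k\ge1$,
\[
p_{i,k}=q_{i,k}=t_i\,m_{k-1}(\nu_i),\qquad J_{k+1}=k\,m_{k-1}(\rho).
\]
All these numbers are nonnegative, and $p_{i,k}$ is nonincreasing in $k\ge1$.

\section{Free deterministic equivalent Z-score}

We fix $\theta$ and $\ell$, and abbreviate
\begin{gather*}
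\sigma^2=\Var_\ell^\Box(\theta),\qquad \cN=\cN_\ell(\theta),\qquad L=4\ell,\qquad z_0=1+1/\ell,\\
\omega_0=\omega(z_0),\qquad \bar J=J(z_0),\qquad P_i=p_i(z_0),\qquad Q_i=1+P_i .
\end{gather*}
Since $\cN=n\ell^{-2}|g'(z_0)|$, we have
\begin{equation}\label{N}
\cN=\frac{n\bar J}{\ell^2\omega_0^2}.
\end{equation}

\subsection{A recursion with nonnegative coefficients}
Let $N=\fa n$, $\hbar=1/N$ and $W=W_{\theta^\fa}$. Then $W=\sum_i\sum_{m=1}^{\fa}x_{i,m}x_{i,m}^T$, where the $x_{i,m}$ are independent centered normal vectors with covariance $\hbar t_iI_N$. Put $S_{i,0}=1$ and
\[
T_k=\Tr(W^k),\qquad\delta_k=T_k-Nm_k(\nu),\qquad S_{i,k}=\frac1\fa\sum_mx_{i,m}^TW^{k-1}x_{i,m}\quad(k\geq1).
\]
For a possibly empty tuple $\bk=(k_1,\dots,k_r)$ of positive integers, let $|\bk|=\sum_jk_j$, and let $\bk^j$ be $\bk$ with $k_j$ removed. Define
\[
M(\bk)=\E[\delta_{k_1}\cdots\delta_{k_r}],\qquad R_i(k\mid\bk)=N\,\E[(S_{i,k}-q_{i,k})\,\delta_{k_1}\cdots\delta_{k_r}].
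\]
We call $|\bk|$ and $k+|\bk|$ the \emph{degrees} of these quantities. For $k\ge1$ put
\begin{align*}
X_i(k\mid\bk)&=(k-1)p_{i,k-1}M(\bk)+2\sum_jk_j\,p_{i,k+k_j-1}M(\bk^j),\\
Y_i(k\mid\bk)&=\sum_{a+b=k-1}R_i(b\mid a,\bk)+(k-1)R_i(k-1\mid\bk)\\
&\qquad+2\sum_jk_jR_i(k+k_j-1\mid\bk^j).
\end{align*}
Summation indices such as $a,b,h$ are nonnegative integers. The quantities $M,R_i,X_i,Y_i$ are zero when one of their arguments is zero.

\begin{lem}\label{lem_rec}
We have $\alpha_k=m_k(\nu)$ and $\sigma^2=V(\ell,\ell)$, and $\beta_k$ is given by the first of the formulas
\begin{equation}\label{betaV}
\beta_k=\sum_{h+a+b=k}b\,J_h\av{p_{i,a}p_{i,b}},\qquad
V(k,j):=2j\sum_{\substack{h+a+b=k+j\\ b\ge j}}J_h\av{p_{i,a}p_{i,b}}.
\end{equation}
For $k\ge1$,
\begin{align}
R_i(k\mid\bk)&=t_i\sum_{a+b+h=k-1}q_{i,a}q_{i,b}M(h,\bk)+t_i\sum_{a+b=k}q_{i,a}(X_i+\hbar Y_i)(b\mid\bk),\label{recR}\\
M(k,\bk)&=\beta_kM(\bk)+\sum_jV(k,k_j)M(\bk^j)+\hbar\sum_{h+a+b=k+1}J_h\av{p_{i,a}Y_i(b\mid\bk)}.\label{recM}
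\end{align}
The quantities $M$ and $R_i$ are polynomials in $\hbar$ with nonnegative coefficients, and these two identities hold for every $\hbar\ge0$.
\end{lem}

\begin{proof}
For $x=x_{i,m}$ we have $\nabla_xT_j=2jW^{j-1}x$ and
\[
\operatorname{div}_x(W^{k-1}x)=T_{k-1}+\sum_{a+b=k-2}\bigl(T_a\,x^TW^bx+x^TW^{k-2}x\bigr).
\]
Let $F=\prod_j\delta_{k_j}$, and let $F^j$ be this product without its $j$-th factor. Gaussian integration by parts, averaged over $m$, gives the Schwinger--Dyson equation
\[
N\E[S_{i,k}F]=t_i\E\Bigl[\sum_{a+b=k-1}T_aS_{i,b}F+(k-1)S_{i,k-1}F+2\sum_jk_jS_{i,k+k_j-1}F^j\Bigr].
\]
Substitute $T_a=Nm_a(\nu)+\delta_a$ and $S_{i,b}=q_{i,b}+(S_{i,b}-q_{i,b})$. The leading terms cancel because $q_i=1+t_igq_i$. Write $\hat R_i=\sum_{k\ge1}R_i(k\mid\bk)z^{-k}$ and $\hat M=\sum_{k\ge1}M(k,\bk)z^{-k}$, and define $\hat X_i,\hat Y_i$ likewise. What remains is the identity of formal series
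\[
\hat R_i=t_i\bigl(g\hat R_i+z^{-1}q_i\hat M+\hat X_i+\hbar\hat Y_i\bigr).
\]
Thus $\hat R_i=t_iq_i(z^{-1}q_i\hat M+\hat X_i+\hbar\hat Y_i)$, which is \eqref{recR}.

For $k\ge1$ we have $T_k=N\av{S_{i,k}}$, and $m_k(\nu)=\av{q_{i,k}}$ by \eqref{omega}. So $\av{\hat R_i}=\hat M$. Apply $\av{\cdot}$ to the formula for $\hat R_i$ and multiply by $g$. Since $gt_iq_i=p_i$ and $zg-\av{p_iq_i}=1-\av{p_i^2}=1/J$, we obtain
\[
z^{-1}\hat M=J\av{p_i(\hat X_i+\hbar\hat Y_i)}.
\]
This is \eqref{recM}, with $\beta_k$ standing for the sum in \eqref{betaV}.

The right sides of \eqref{recR} and \eqref{recM} contain only quantities of smaller degree than the left sides, and $M(\emptyset)=1$. By induction, $M$ and $R_i$ are polynomials in $\hbar$ with nonnegative coefficients. A polynomial identity that holds at all points $1/(\fa n)$ holds everywhere. This applies to the two recursions and to the symmetry of $M$ in its arguments. Finally $M(k)=\beta_k+O(\hbar)$ and $M(\ell,\ell)-M(\ell)^2=V(\ell,\ell)+O(\hbar)$, which identifies the constants of Definition~\ref{def_fde}.
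\end{proof}

Note that \eqref{betaV} implies
\begin{equation}\label{Vbeta}
V(k,j)\le2\beta_{k+j}.
\end{equation}

\subsection{The FDE mean and variance}
The integral formula in the next proof goes back to Bai and Silverstein \cite{BS}.

\begin{lem}\label{lem_beta}
We have $\beta_k\le1/4$ for all $k$, and $c_2^\ell\le\sigma^2\le1/2$.
\end{lem}

\begin{proof}
By \eqref{J} and \eqref{contraction}, $\operatorname{Re}J>0$ and $|J|\ge1/2$ off $[0,1]$. So $\log J$ is analytic there and $|\arg J|<\pi/2$. By \eqref{betaV},
\[
\sum_k\beta_kz^{-k}=-zJ\av{p_ip_i'}=-\frac z2(\log J)' .
\]
Integrate $z^{k-1}\log J$ along the curve at distance $\epsilon$ from $[0,1]$. On this curve $|\log J|=O(\log(1/\epsilon))$. Letting $\epsilon\to0$, we get
\[
\beta_k=-\frac k{2\pi}\lim_{\epsilon\to0}\int_0^1y^{k-1}\arg J(y+\sqrt{-1}\,\epsilon)\,dy\le\frac14 .
\]
Now $\sigma^2\le1/2$ follows from \eqref{Vbeta}.

The lower bound is \cite[Proposition~3.4]{Hay}. To see it here, note that $p_i=\sum_{j\ge1}(t_ig)^j$ gives $p_{i,k}\ge t_i\alpha_{k-1}$. The term $h=0$, $a=1$ of $V(\ell,\ell)$ is thus at least $c_2\alpha_{2\ell-2}\ge c_2\alpha_2^{\ell-1}\ge c_2^\ell$.
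\end{proof}

We record some elementary estimates. Let $y\in[0,1]$ and $j\in\{1,2\}$, and let $m\ge\ell/8$ be a positive integer. Since $(z_0-y)^{-1}\asymp\min\{\ell,(1-y)^{-1}\}$,
\begin{equation}\label{sums}
\sum_{k=1}^Lk^{j-1}y^{(k-1)/4}+\max_{1\le k\le L}k^jy^{(k-1)/4}\lesssim\frac1{(z_0-y)^j}\lesssim\sum_{k=1}^mk^{j-1}y^{k-1}.
\end{equation}
Since $y^{\ell-1}(1-y)\le1/\ell$,
\begin{equation}\label{peak}
y^{\ell-1}(z_0-y)\le2/\ell .
\end{equation}

\begin{lem}\label{lem_var}
We have
\[
\sigma^2\gtrsim\ell\bar J\av{P_i\,p_{i,2\ell-1}}\gtrsim\ell^2m_{3\ell-3}(\rho)/\bar J .
\]
\end{lem}

\begin{proof}
In $V(\ell,\ell)$ keep the terms with $h\le\lfloor\ell/2\rfloor$ and $1\le a\le\lceil\ell/2\rceil$, and use $p_{i,b}\ge p_{i,2\ell-1}$. By \eqref{sums}, the sum of these $p_{i,a}$ is $\gtrsim P_i$. If $\ell\ge4$, the sum of these $J_h$ is $\gtrsim\bar J$ for the same reason. If $\ell\le3$, then $\bar J\le10=10J_0$. This proves the first inequality.

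For the second we use a Cauchy--Schwarz argument familiar from \cite{Bia,SC}. Let $B(z)=\av{P_ip_i(z)}$. It is the Cauchy transform of $\rho'=\av{P_it_i\nu_i}$. By $\Psi(\omega)=z$ and \eqref{omega},
\[
\frac1{1-B(z)}=\frac{\omega_0-\omega(z)}{z_0-z}=1+\int\frac1{z-y}\,\frac{\rho(dy)}{z_0-y}.
\]
For $z\notin\R$, \eqref{J} and \eqref{contraction} give $|B(z)|^2\le\av{P_i^2}=1-1/\bar J$. Hence $|1-B|\ge1/(2\bar J)$, and so $|\operatorname{Im}(1-B)^{-1}|\le4\bar J^2|\operatorname{Im}B|$. Stieltjes inversion yields the inequality of measures $(z_0-y)^{-1}\rho(dy)\le4\bar J^2\rho'(dy)$. With \eqref{peak} we conclude that
\[
\av{P_i\,p_{i,2\ell-1}}=m_{2\ell-2}(\rho')\ge\frac{\ell}{8\bar J^2}\,m_{3\ell-3}(\rho).\qedhere
\]
\end{proof}

\begin{lem}\label{lem_edge}
Let $\Delta=\omega_*-t_1$, $\gamma=\Psi''(\omega_*)$ and $\eta_0=\gamma\Delta^2/16$. Then $2/\omega_*\le\gamma\le2/\Delta$, and the following hold.
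\begin{enumerate}
\item If $\ell\eta_0\ge1$, then $\bar J\asymp\sqrt{\ell/\gamma}$ and $\sigma^2\gtrsim1$.
\item If $\ell\eta_0<1$, then $\sigma^2\gtrsim\ell^2\gamma\Delta^3/\bar J\gtrsim(\omega_*/\omega_0)^2/\cN$.
\end{enumerate}
\end{lem}

\begin{proof}
The bounds on $\gamma=2\av{t_i^2/(\omega_*-t_i)^3}$ follow from $\Psi'(\omega_*)=0$. For $0\le x\le\Delta$ we have $\gamma/8\le\Psi''(\omega_*+x)\le\gamma$. Thus $\Psi'(\omega_*+x)\asymp\gamma x$ and $\gamma x^2/16\le\Psi(\omega_*+x)-1\le\gamma x^2/2$. Since $J=1/\Psi'(\omega)$,
\begin{equation}\label{sqrt}
J(1+\eta)\asymp(\gamma\eta)^{-1/2}\qquad(0<\eta\le\eta_0).
\end{equation}

Let $0<s\le\eta_0$ and $K\ge1$. Splitting the integral in \eqref{J} at $1-s$ gives
\[
J(1+s/K)\le(K/s)^2\rho([1-s,1])+4J(1+s).
\]
By \eqref{sqrt}, the left side is at least $8J(1+s)$ when $K$ is a large absolute constant. Therefore $\rho([1-s,1])\gtrsim s^{3/2}\gamma^{-1/2}$. Take $s=\frac12\min\{1/\ell,\eta_0\}$. Then $y^{3\ell-3}\ge1/8$ on $[1-s,1]$, and Lemma~\ref{lem_var} gives
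\[
\sigma^2\gtrsim\ell^2\min\{1/\ell,\eta_0\}^{3/2}\gamma^{-1/2}/\bar J .
\]
With \eqref{sqrt}, this proves (1) and the first inequality of (2).

Finally $\gamma\Delta^3\ge\max\{2t_1^2/n,\,2\Delta^3/\omega_*\}$. One of $t_1$ and $\Delta$ is at least $\omega_*/2$, so $\gamma\Delta^3\ge\omega_*^2/(4n)$. Now use \eqref{N}.
\end{proof}

\subsection{Weighted estimates}
The variance $\sigma^2$ can be very small, for instance when an isolated eigenvalue determines $E$. We therefore need estimates relative to $\sigma^2$. To obtain them, we give each unit of degree the weight
\[
\lambda=\sigma^{-2/L}.
\]
By Lemma~\ref{lem_beta}, $\lambda>1$ and $\lambda^2c_2\le\lambda^4c_2\le1$. For a nonnegative sequence $s=(s_k)_{k\ge0}$ put
\[
\|s\|=\sum_{k<L}s_k+\max_{k<L}ks_k .
\]
We also use the sequences given by $J^\circ_0=1$, $J_1^\circ=p^\circ_{i,0}=0$ and
\[
p^\circ_{i,k}=t_i\,m_{(k-1)/4}(\nu_i),\qquad J^\circ_{k+1}=k\,m_{(k-1)/4}(\rho)\qquad(k\ge1).
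\]
By \eqref{sums},
\begin{equation}\label{circ}
\|J^\circ\|\lesssim\bar J,\qquad\|p_i^\circ\|\lesssim P_i,\qquad\sum_{k<L}kp^\circ_{i,k}\lesssim|p_i'(z_0)|.
\end{equation}

\begin{lem}\label{lem_H}
Let $H=\ell\omega_0/\bar J$, so that $\ell\omega_0H=n/\cN$. Then
\[
Q_i\le H,\qquad\bar J\av{P_i^2Q_i}\le H,\qquad\bar J\le2H,\qquad\av{P_i|p_i'(z_0)|}\le\ell/\bar J .
\]
\end{lem}

\begin{proof}
Since $J$ decreases on $(1,\infty)$, we have $\omega_0-\omega_*\ge\bar J/\ell=\omega_0/H$. This gives $Q_i=\omega_0/(\omega_0-t_i)\le H$. Since $\Psi''$ decreases,
\[
1/\bar J=\Psi'(\omega_0)\ge(\omega_0-\omega_*)\Psi''(\omega_0)\ge2\av{P_i^2Q_i}/H .
\]
Next, $\bar J=1+\bar J\av{P_i^2}\le2H$, because $1\le Q_i\le H$. The last bound follows from the second, since $|p_i'(z_0)|=\bar JP_iQ_i/\omega_0$.
\end{proof}

\begin{lem}\label{lem_weight}
The sequence $\tilde J_k=\lambda^kJ_k$ satisfies $\|\tilde J\|\lesssim\bar J$. Moreover there is an absolute constant $C_0\ge1$ such that $\lambda^k\beta_k\le C_0$ for all $k\le L$.
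\end{lem}

\begin{proof}
Let $m\le4$ and $m\le k\le L$. Let $y_j\in[0,1]$, and let $e_j\ge0$ have sum $k-m$. We claim that
\begin{equation}\label{three}
\lambda^k\prod_jy_j^{e_j}\le16\prod_jy_j^{e_j/4}+\lambda^m2^{-(k-m)/4}+\lambda^L\Bigl(\sum_jy_j^{3\ell-3}\Bigr)\prod_jy_j^{e_j/4}.
\end{equation}
Put $y=\max_jy_j$. The left side is at most $\lambda^m(\lambda y^{3/4})^{k-m}\prod_jy_j^{e_j/4}$. If $\lambda y^{3/4}>1$, we raise the exponent $k-m$ to $L-m$, and the third term is an upper bound. If $\lambda y^{3/4}\le1$ and $\lambda\le2$, the first term is an upper bound. If $\lambda y^{3/4}\le1$ and $\lambda>2$, then $y\le1/2$ and the second term is an upper bound. This proves \eqref{three}.

Apply \eqref{three} with one variable and $m=2$, and integrate against $\rho$. For $2\le k\le L$ we get
\[
\tilde J_k\le16J_k^\circ+k2^{-(k-2)/4}+L\lambda^Lm_{3\ell-3}(\rho).
\]
Since $\lambda^L=\sigma^{-2}$, the last term is $\lesssim\bar J/\ell$ by Lemma~\ref{lem_var}. With \eqref{circ} and $\bar J\ge1$, this gives $\|\tilde J\|\lesssim\bar J$.

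Now write each term of $\beta_k$ in \eqref{betaV} as an integral against $\rho(dy_0)\,\nu_i(dy_1)\,\nu_i(dy_2)$ and apply \eqref{three} with $m=4$. When $h=0$ the variable $y_0$ is absent and $m=2$. We estimate the contributions of the three terms of \eqref{three}.

\emph{First term.} It contributes $16\sum_{h+a+b=k}bJ_h^\circ\av{p^\circ_{i,a}p^\circ_{i,b}}$. Put $a'=\lceil a/4\rceil$ and $b'=\lceil b/4\rceil$. Put $h'=1+\lceil(h-1)/4\rceil$ if $h\ge2$, and $h'=0$ if $h=0$. Then
\[
bJ_h^\circ\av{p^\circ_{i,a}p^\circ_{i,b}}\le16\,b'J_{h'}\av{p_{i,a'}p_{i,b'}}.
\]
Each triple $(h',a',b')$ arises at most $64$ times, and its sum lies in $[k/4,k/4+3]$. So the contribution is $\lesssim\sup_j\beta_j\le1/4$.

\emph{Second term.} It contributes $\lesssim(\lambda^2c_2+\lambda^4c_2^2)\,k^42^{-k/4}\lesssim1$.

\emph{Third term.} In the part with $y_1^{3\ell-3}$, the factor with index $a$ is at most $p_{i,2\ell-1}$, and we sum over $h$ and $b$. In the part with $y_2^{3\ell-3}$ we exchange the roles of $a$ and $b$. Since $b\le L$, each of these parts is at most
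\[
\lambda^LL\,\|J^\circ\|\,\av{p_{i,2\ell-1}\|p_i^\circ\|}\lesssim\sigma^{-2}\ell\bar J\av{P_i\,p_{i,2\ell-1}}\lesssim1 .
\]
In the part with $y_0^{3\ell-3}$ we sum over $a$ and $b$. By \eqref{circ} and Lemmas~\ref{lem_H} and~\ref{lem_var}, this part is
\[
\lesssim\lambda^LL\,m_{3\ell-3}(\rho)\av{P_i|p_i'(z_0)|}\lesssim\sigma^{-2}\ell^2m_{3\ell-3}(\rho)/\bar J\lesssim1 .\qedhere
\]
\end{proof}

The weight $\lambda$ can be too large for the sequence $p_i$ of an isolated eigenvalue. So each eigenvalue receives its own weight. The loss caused by this is small on average over $i$.

\begin{lem}\label{lem_indiv}
There are numbers $\lambda_i\in[1,\lambda]$ such that
\[
\tilde t_i=\lambda_it_i,\qquad\tilde P_i=\|(\lambda_i^kp_{i,k})_k\|,\qquad\tilde Q_i=\|(\lambda_i^kq_{i,k})_k\|=1+\tilde P_i
\]
satisfy
\[
L\,\tilde t_i\tilde Q_i\lesssim\frac n\cN,\qquad L\,\|\tilde J\|\,\bigl\langle(\lambda/\lambda_i)^L\,\tilde t_i\tilde P_i\tilde Q_i^2\bigr\rangle\lesssim\frac n\cN .
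\]
\end{lem}

\begin{proof}
Put
\[
\varepsilon_i=\frac{\ell\,p_{i,2\ell-1}}{2P_i},\qquad\lambda_i=\min\{\lambda,\ \varepsilon_i^{-1/(L-2)}\}.
\]
By \eqref{peak}, $\varepsilon_i\le1$, so $\lambda_i\ge1$. For $1\le k<L$ and $y\in[0,1]$,
\[
(\lambda_iy)^{k-1}\le y^{(k-1)/4}\max\{1,(\lambda_iy^{3/4})^{L-2}\}\le y^{(k-1)/4}+\varepsilon_i^{-1}y^{2\ell-2}.
\]
Hence $\lambda_i^kp_{i,k}\le\lambda_i(p_{i,k}^\circ+2P_i/\ell)$, and \eqref{circ} gives
\begin{equation}\label{Ptilde}
\tilde P_i\lesssim\lambda_iP_i .
\end{equation}

Since $P_i\le\ell t_i$, Jensen's inequality gives $\varepsilon_i\ge\frac12(c_1+t_i)^{2\ell-2}$. As $c_1+t_i\le1$, it follows that $\lambda_i^2\le2/(c_1+t_i)$. Suppose $\lambda_i>5$. Then $c_1+t_i<0.08$, and $\omega_0>\omega_*>0.46$ by \eqref{basic}. Therefore
\begin{equation}\label{large}
P_i\le3t_i,\qquad Q_i\le2,\qquad\tilde t_i\le1\le3\omega_0\qquad\text{if }\lambda_i>5 .
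\end{equation}
If $\lambda_i\le5$, then $\tilde t_i\le5\omega_0$. In both cases $\tilde t_i\lesssim\omega_0$, and $\tilde Q_i\lesssim Q_i$ by \eqref{Ptilde}. So $\tilde t_i\tilde Q_i\lesssim\omega_0H$ by Lemma~\ref{lem_H}. This is the first claim.

Since $t_iQ_i=\omega_0P_i$, we have $\tilde t_i\tilde P_i\tilde Q_i^2\lesssim\omega_0\lambda_i^2P_i^2Q_i$. In view of Lemma~\ref{lem_weight}, the second claim reduces to
\[
\bar J\av{\lambda^L\lambda_i^{2-L}P_i^2Q_i}\lesssim H .
\]
If $\lambda_i<\lambda$, then $\lambda_i^{2-L}=\varepsilon_i$. These indices contribute at most $H\sigma^{-2}\ell\bar J\av{P_i\,p_{i,2\ell-1}}$, which is $\lesssim H$ by Lemma~\ref{lem_var}. Now consider the indices with $\lambda_i=\lambda$. If $\lambda\le5$, they contribute at most $25\bar J\av{P_i^2Q_i}\le25H$. If $\lambda>5$, they contribute at most $18\bar J\lambda^2c_2\le36H$, by \eqref{large}.
\end{proof}

\subsection{The fourth moment}

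\begin{prop}\label{prop_main}
There is an absolute constant $c>0$ such that the polynomial $M(\ell,\ell,\ell,\ell)$, evaluated at $\hbar=c\,\cN/n$, is $\lesssim\sigma^2$.
\end{prop}

\begin{proof}
Put $v_0=0$ and $v_k=\sqrt{L/k}$ for $k\ge1$. Let $s$ be a nonnegative sequence. Splitting each sum at $a=k/2$, we see that for all $k\geq0$,
\begin{equation}\label{conv}
\sum_{a+b=k,\ a<L}s_av_b\le3\|s\|v_k,\qquad\sum_{a+b=k}v_av_b\le4L .
\end{equation}
Set
\[
A=6C_0,\qquad B_i=44\,\tilde t_i\tilde Q_i^2,\qquad\Pi(\bk)=\prod_j(Av_{k_j}).
\]
By Lemma~\ref{lem_indiv}, we can choose $c$ so that $\hbar=c\,\cN/n$ satisfies
\begin{equation}\label{small}
42\,\hbar AL\,\tilde t_i\tilde Q_i\le1\ \text{ for all }i,\qquad126\,\hbar AL\,\|\tilde J\|\,\av{(\lambda/\lambda_i)^L\tilde P_iB_i}\le1 .
\end{equation}
For this $\hbar$ we prove, in all degrees up to $L$, that
\begin{equation}\label{claim}
\lambda^{|\bk|}M(\bk)\le\Pi(\bk),\qquad\lambda_i^{k+|\bk|}R_i(k\mid\bk)\le B_i\,\Pi(k,\bk).
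\end{equation}
The case $\bk=(\ell,\ell,\ell,\ell)$ then gives $M(\ell,\ell,\ell,\ell)\le(2A)^4\sigma^2$, as required.

The claim is trivial in degree $0$. Let $k\ge1$ and $K=k+|\bk|\le L$, and assume \eqref{claim} in all degrees below $K$.

\emph{Step 1: $X_i$ and $Y_i$.} Let $1\le b\le k$. Since $\sqrt{bk_j}\le b+k_j-1<L$, we have $\lambda_i^{b+k_j-1}p_{i,b+k_j-1}\le\tilde P_i/\sqrt{bk_j}$. Using $\lambda_i\le\lambda$, $A\geq1$ and $v_b\ge1$, we get
\begin{equation}\label{X}
\lambda_i^{b+|\bk|-1}X_i(b\mid\bk)\le\tilde P_i\,\Pi(\bk)\Bigl(1+2\sum_j\frac{k_j}{\sqrt{bL}}\Bigr)\le3\tilde P_i\,v_b\,\Pi(\bk).
\end{equation}
For the three parts of $Y_i$ we use \eqref{conv}, $(b-1)v_{b-1}\le L$ and $v_{b+k_j-1}\le v_{k_j}$, respectively. This gives
\begin{equation}\label{Y}
\lambda_i^{b+|\bk|-1}Y_i(b\mid\bk)\le B_i\,\Pi(\bk)(4A^2L+AL+2L)\le7A^2LB_i\,v_b\,\Pi(\bk).
\end{equation}

\emph{Step 2: $R_i$.} Multiply \eqref{recR} by $\lambda_i^K$. Apply \eqref{conv} twice in the first sum and once in the second. With $v_{k-1}\le\sqrt2v_k$ we obtain
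\begin{align*}
\lambda_i^KR_i(k\mid\bk)&\le\tilde t_i\Bigl(9\tilde Q_i^2Av_{k-1}+3\tilde Q_i\bigl(3\tilde P_i+7\hbar A^2LB_i\bigr)v_k\Bigr)\Pi(\bk)\\
&\le\bigl(22\,\tilde t_i\tilde Q_i^2+21\,\hbar AL\,\tilde t_i\tilde Q_iB_i\bigr)\Pi(k,\bk).
\end{align*}
By \eqref{small}, this is at most $B_i\Pi(k,\bk)$.

\emph{Step 3: $M$.} By symmetry of $M$, we may assume $k\le k_j$ for all $j$. Then $\sum_j1/v_{k_j}\le\sum_jk_j/\sqrt{kL}\le v_k$. Multiply \eqref{recM} by $\lambda^K$. By \eqref{Vbeta} and Lemma~\ref{lem_weight}, the terms that do not contain $Y_i$ add up to at most
\[
C_0\,\Pi(\bk)\Bigl(1+2\sum_j\frac1{v_{k_j}}\Bigr)\le3C_0v_k\,\Pi(\bk)=\tfrac12\Pi(k,\bk).
\]
In the remaining sum, every nonzero term has $h<L$ and $a<L$. Indeed $a,b\geq1$, and $a=L$ would force $b=1$ and $\bk=\emptyset$, while $Y_i(1\mid\emptyset)=0$. Also
\[
\lambda^K\le(\lambda/\lambda_i)^L\,\lambda^h\,\lambda_i^a\,\lambda_i^{b+|\bk|-1}.
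\]
By \eqref{Y} and two applications of \eqref{conv}, this sum contributes at most
\[
63\,\hbar A^2L\,\|\tilde J\|\,\av{(\lambda/\lambda_i)^L\tilde P_iB_i}\,v_{k+1}\,\Pi(\bk).
\]
By \eqref{small}, this is at most $\frac12\Pi(k,\bk)$. The induction is complete.
\end{proof}

\subsection{Proofs of the main theorems}
Write $T=\Tr(W_\theta^\ell)$ and $\mu=\mu_\ell^\Box(\theta)$. Since $D$ is diagonal, Lemma~\ref{lem_stein} applies to $T$.

\begin{proof}[Proof of Theorem~\ref{thm_rate}]
\emph{The first bound.} Let $K_r(\hbar)=\kappa_r[\delta_\ell]$. By Lemmas~\ref{lem_genus} and~\ref{lem_rec}, each $K_r$ is a polynomial with nonnegative coefficients. Moreover $K_1(0)=\beta_\ell$, $K_2(0)=\sigma^2$, and $\hbar^2$ divides $K_4$. The identity
\[
M(\ell,\ell,\ell,\ell)=K_4+4K_3K_1+3K_2^2+6K_2K_1^2+K_1^4
\]
holds at all points $1/(\fa n)$, hence for all $\hbar$. At $\hbar_0=c\,\cN/n$, Proposition~\ref{prop_main} and $\sigma\le1$ therefore give
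\[
K_1(\hbar_0)\lesssim1,\qquad K_2(\hbar_0)\lesssim\sigma,\qquad K_4(\hbar_0)\lesssim\sigma^2 .
\]
Let $\epsilon=1/(c\,\cN)$, so that $1/n=\epsilon\hbar_0$. If $\epsilon\le1$, nonnegativity of the coefficients gives
\[
0\le\kappa_1[T]-\mu\lesssim\epsilon,\qquad0\le\kappa_2[T]-\sigma^2\lesssim\epsilon\sigma,\qquad\kappa_4[T]\lesssim\epsilon^2\sigma^2 .
\]
Lemma~\ref{lem_stein} now yields
\begin{equation}\label{first}
\dtv\bigl(\cZ_\ell^\Box(\theta)\bigr)\lesssim\frac1{\cN\sigma}.
\end{equation}
If $\epsilon>1$, then \eqref{first} is trivial because $\sigma\le1$.

\emph{The second bound when $\ell\omega_*>1/16$.} By \eqref{omega} and \eqref{basic}, $\omega_0\le z_0-c_1\le1/\ell+2\omega_*\le18\,\omega_*$. So Lemma~\ref{lem_edge} gives
\begin{equation}\label{wide}
\sigma^2\gtrsim\frac1{1+\cN}.
\end{equation}
For $\cN\ge1$, \eqref{first} and \eqref{wide} give the bound $\cN^{-1/2}$. For $\cN<1$ that bound is trivial.

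\emph{The second bound when $\ell\omega_*\le1/16$.} Here a direct count suffices. By \eqref{basic}, $1-1/(8\ell)\le c_1\le1$. Jensen's inequality gives $p_{i,a}\ge t_ic_1^{a-1}$. Keeping the terms with $h=0$ in $V(\ell,\ell)$, we get
\[
\sigma^2\ge2\ell^2c_2c_1^{2\ell-2}\ge\ell^2c_2 .
\]
Let $r\le4$, and consider the premaps in Lemma~\ref{lem_genus} that move exactly $K\ge1$ positive integers. Necessarily $K\ge2$, and connectedness forces $K\ge r$. Their number is at most $\binom{r\ell}K(2K-1)!!\le(8\ell)^K$. For $k\ge2$ we have $c_k\le c_2\omega_*^{k-2}\le\omega_*^k$, so each of them has $c_\pi\le c_2\omega_*^{K-2}$. Since $8\ell\omega_*\le1/2$, the sums over $K$ are geometric, and
\begin{gather*}
0\le\kappa_1[T]-\mu\lesssim\frac{\ell^2c_2}n,\qquad0\le\kappa_2[T]-\sigma^2\lesssim\frac{\ell^2c_2}n,\\
\kappa_4[T]\lesssim\frac{\ell^4c_2\omega_*^2}{n^2}\le\frac{4\ell^4c_2^2}n .
\end{gather*}
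The last step uses \eqref{basic}. Lemma~\ref{lem_stein} gives $\dtv(\cZ_\ell^\Box(\theta))\lesssim n^{-1/2}\le\cN^{-1/2}$.

The final inequality of the theorem follows from $\cN\ge n/(\ell+1)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_iff}]
Theorem~\ref{thm_rate} shows that (4) implies (1), and (1) clearly implies (2). Since $T\ge0$, the Z-score is at least $-\mu/\sigma$. A normal limit thus forces $\mu/\sigma\to\infty$, so (2) implies (3).

It remains to deduce (4) from (3). If $\ell\omega_*\le1/16$, then Jensen's inequality and \eqref{basic} give
\[
\cN\ge n\bigl(1+\ell(1-c_1)\bigr)^{-2}\ge n/2 .
\]
Suppose $\ell\omega_*>1/16$. On $[0,1]$ we have $y^\ell\le e^{-\ell(1-y)}\le2(1+\ell(1-y))^{-2}$. With Lemma~\ref{lem_beta}, this gives $\mu\le2\cN+1/4$. By \eqref{wide},
\[
\mu/\sigma\lesssim(1+\cN)^{3/2}.
\]
Hence $\cN\to\infty$ whenever $n\to\infty$ and $\mu/\sigma\to\infty$.
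\end{proof}

\section{Application to 2D ARMA model}

We first consider parameters with a regular edge. The condition on $\omega_*$ below is the one introduced by El Karoui \cite{EK} for the largest eigenvalue.

\begin{lem}\label{lem_regular}
Let $0<\tau\le1$. Assume that $\Tr(D)\le n\|D\|/\tau$ and $\omega_*\ge(1+\tau)\|D\|$. Then, with constants depending only on $\tau$,
\[
\cN_\ell(\theta)\asymp n\ell^{-3/2},\qquad\dtv\bigl(\cZ_\ell^\Box(\theta)\bigr)\lesssim\ell^{3/2}/n .
\]
\end{lem}

\begin{proof}
Scale $D$ so that $E=1$. We have $c_1\le t_1/\tau$ and $c_2\le t_1^2/\tau$, so \eqref{basic} gives $1\le c_1+2\omega_*\lesssim t_1\le1$. Also $\omega_*\le\omega_0\le2$. Thus $\omega_*$, $\omega_0$ and the numbers $\Delta,\gamma,\eta_0$ of Lemma~\ref{lem_edge} are all of order one.

If $\ell\eta_0\ge1$, that lemma gives $\bar J\asymp\sqrt\ell$ and $\sigma\gtrsim1$. Otherwise $\ell\lesssim1$ and $1\le\bar J\le1+\ell^2$, and part (2) of the lemma gives the same conclusions. Now apply \eqref{N} and \eqref{first}.
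\end{proof}

\begin{defn}
Let $P$ and $Q\ne0$ be real polynomials in two variables, where $P$ has no zero on the torus $\{|z_1|=|z_2|=1\}$. The \emph{2D ARMA model} with these polynomials is the centered stationary Gaussian field on $\Z^2$ with spectral density $f=|Q/P|^2$ with respect to the normalized Haar measure of the torus.
\end{defn}

Observe $n$ independent copies of the field on a window of size $n_1\times n_2$, and put $d=n_1n_2$. Let $Y$ be the $d\times n$ data matrix and $\Sigma$ the covariance matrix of one column. Then $Y^TY/n$ has the law of $W_{\theta_n}$ with $\theta_n=(d/n,\Sigma)$. For moving average models ($P=1$) and fixed $\ell$, weak convergence of the Z-score is \cite[Theorem~4.5]{Hay}.

\begin{thm}\label{thm_arma}
Fix a 2D ARMA model and $0<b\le1$. Let $n,n_1,n_2\to\infty$ with $b\le d/n\le1/b$. There is a constant $C'$, depending only on $f$ and $b$, such that for all large $n$ and all $\ell\ge1$,
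\[
\dtv\bigl(\cZ_\ell^\Box(\theta_n)\bigr)\le C'\ell^{3/2}/n .
\]
Moreover, $\cZ^\Box_{\ell_n}(\theta_n)$ converges weakly to $\mathrm{Normal}(0,1)$ if and only if $\ell_n=o(n^{2/3})$.
\end{thm}

\begin{proof}
Let $f_*=\max f$. The function $f$ is Lipschitz, and $|\xi|^{-2}$ is not integrable near the origin of $\R^2$. Hence $\int f^2/(f_*-f)^2=\infty$. By monotone convergence there is $\tau\in(0,b]$ such that
\[
b\int\frac{f^2}{((1+\tau)f_*-f)^2}>1 .
\]
The matrix $\Sigma$ is the two-level Toeplitz matrix with symbol $f$, so its spectrum lies in $[0,f_*]$. The multilevel Szeg\H{o} theorem \cite{Tyr} states that $\tr\,\varphi(\Sigma)\to\int\varphi(f)$ for every continuous function $\varphi$ on this interval. Therefore $\Psi'((1+\tau)f_*)<0$ for large $n$. This means that $\omega_*>(1+\tau)f_*\ge(1+\tau)\|\Sigma\|$. Also $\Tr(\Sigma)\le n\|\Sigma\|/\tau$. Both assertions now follow from Lemma~\ref{lem_regular} and Theorem~\ref{thm_iff}.
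\end{proof}

\section{Optimality of the rate}

The uniform bound in Theorem~\ref{thm_rate} is attained by matrices close to rank one. These belong to the parameter space of \cite{Hay}.

\begin{prop}
There are absolute constants $c'>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $\ell\ge1$, there is a positive definite $D\in M_n(\R)$ such that $\theta=(1,D)$ satisfies
\[
\dtv\bigl(\cZ_\ell^\Box(\theta)\bigr)\ge c'\min\{1,\ell/\sqrt n\}.
\]
\end{prop}

\begin{proof}
First let $D=\mathrm{diag}(1,0,\dots,0)$. Then $\Tr(W_\theta^\ell)=\xi^\ell$, where $n\xi$ is chi-squared with $n$ degrees of freedom. Let $\Phi$ be the standard normal distribution function. For $j\in\{-1,0,1\}$, let $x_j$ be the $\Phi(j)$-quantile of $\xi$. The Cornish--Fisher expansion \cite[Section~2.5]{Hal} gives
\[
nx_j=n+j\sqrt{2n}+\tfrac23(j^2-1)+o(1).
\]
Using the convexity of $x^{\ell-1}$, we obtain for $n\ge n_0$ and all $\ell$ that
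\[
\frac{x_1^\ell-x_0^\ell}{x_0^\ell-x_{-1}^\ell}\ge\frac{x_1-x_0}{x_0-x_{-1}}\Bigl(\frac{x_0+x_1}{2x_0}\Bigr)^{\ell-1}\ge\Bigl(1+\frac1{2\sqrt n}\Bigr)^\ell\ge1+\frac\ell{2\sqrt n}.
\]

Let $\epsilon=\dtv(\cZ_\ell^\Box(\theta))$. Then $|\Phi((x_j^\ell-\mu)/\sigma)-\Phi(j)|\le\epsilon$. If $\epsilon$ is below a suitable absolute constant, it follows that $(x_j^\ell-\mu)/\sigma=j+O(\epsilon)$. The ratio on the left above is then $1+O(\epsilon)$. Hence $\epsilon\gtrsim\min\{1,\ell/\sqrt n\}$.

Now take $D=\mathrm{diag}(1,s,\dots,s)$ and let $s\downarrow0$. The FDE mean and variance are polynomials in $s$, so the Z-score converges almost surely to the one just considered. Total variation distance is lower semicontinuous under weak convergence. So the bound holds, with half the constant, for small $s>0$.
\end{proof}

\section{Conclusion}

For Gaussian compound Wishart models, the FDE Z-score needs no assumption on the parameter matrix when $\ell=o(\sqrt n)$. For arbitrary orders, it is asymptotically normal exactly when $\Var_\ell^\Box/(\mu_\ell^\Box)^2\to0$. This criterion involves only the two numbers that the test already computes. For 2D ARMA models with $d$ comparable to $n$, it reduces to $\ell=o(n^{2/3})$. The proof relies on Gaussian entries and on nonnegative coefficients, and it does not cover other entry distributions or test functions with coefficients of both signs.

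\end{document}
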